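\documentclass[11pt,a4paper]{amsart}
\usepackage{times,amsmath,amssymb}
\usepackage[centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Local storage functions]{Local storage functions for parabolic
linear-quadratic problems: sensors versus derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when strict dissipativity of a parabolic linear-quadratic problem can
be certified by a storage function whose quadratic part is the integral of a
density in the state and its first $n$ spatial derivatives. We consider
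Neumann boundary conditions and sufficiently smooth actuators. For systems with
the Laplacian as principal part and smooth coefficients on a smooth bounded
domain, such a storage function exists for some $n$ if and only if the system is
exponentially detectable. For the heat equation $\dot x=\Delta x+kx$ with large
$k$, the least number of scalar sensors in the cost for which order $n$ suffices
is comparable to $N/(n+1)$. Here $N$ is the number of unstable modes, and the
constants depend only on the dimension. On a box this law holds uniformly for
$n$ up to a small multiple of $\sqrt k$, while beyond a larger multiple of
$\sqrt k$ detectability alone suffices.

\smallskip
\noindent\textbf{Keywords.} optimal control, dissipativity, local storage
function, detectability, Lyapunov inequality, heat equation
\end{abstract}
\maketitle

\section{Introduction}

The storage function in Willems' theory of dissipativity \cite{Wil} is modeled
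on the energy of a physical system. In optimal control the supply rate is
derived from the stage cost, and strict dissipativity is then a basic tool for
proving turnpike properties, see \cite{GM}. For costs with linear and quadratic
terms and finite-dimensional linear dynamics, it is closely tied to
detectability \cite{GG}.

Gr\"une, Muff and Schaller \cite{GMS} began the corresponding analysis on
Hilbert spaces. They related storage functions with quadratic part
$\langle Px,x\rangle$ to ellipticity of $C^*C-A^*P-PA$, obtained $P$ from a
spectral decomposition, and applied this to an unstable heat equation with one
averaging sensor. The spectral assumptions were removed in \cite{GPS}, and
converse Lyapunov theorems for detectability in Banach spaces are given in
\cite{CMW}. These functionals are built from spectral projections or from whole
trajectories, so they couple the values of the state at distant points. The
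energy of a continuum is usually of a different kind: it is the integral of a
density. This suggests a question. \emph{Can the storage function be chosen as
the integral of an energy density, and how many derivatives of the state must
this density contain?}

Such local functionals are a common ansatz. They were studied for constant
coefficients on the whole space in \cite{PW}, and they underlie the semidefinite
programming methods of \cite{AVP,VAP}, whereas \cite{GP} adds nonlocal kernels.
The ansatz can be restrictive: for hyperbolic $2\times2$ systems, \cite{BC}
characterizes when a weighted $L_2$-norm is a control Lyapunov function. For
reaction-diffusion equations, the plain $L_2$-energy works when the number of
averaging sensors is proportional to the number of unstable modes,
cf.\ \cite{AT}. Detectability, in contrast, often needs a single sensor. We are
not aware of earlier results that determine how much of this gap can be closed
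by densities of higher order.

We first show that a local storage function of finite order exists exactly for
the detectable members of a class of parabolic systems with smooth coefficients
(Theorem~\ref{thm:exist}). Our main result concerns the operator $\Delta+k$ with
Neumann conditions on a smooth bounded domain or a box in $\mathbb R^d$. Let
$N(k)$ be the number of its nonnegative eigenvalues. Let $p_n(k)$ be the least
number of scalar sensors for which a quadratic density with $n$ derivatives
suffices. Then, for each $n$ and all large $k$,
\[
c_d\,\frac{N(k)}{n+1}\;\le\;p_n(k)\;\le\;c_d'\,\frac{N(k)}{n+1},
\]
see Corollary~\ref{cor:law}. Thus derivatives can replace sensors, at a rate
that is linear in every dimension. On a box the law persists until $n$ is of
order $\sqrt k$. For $d\ge2$ and generic side lengths it then breaks down:
$p_n(k)$ falls from order $k^{(d-1)/2}$ to $1$ while $n$ grows by a constant
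factor. The main step is the lower bound, which has to exclude densities with
arbitrary coefficients. It rests on a fixed family of only $n+2$ test functions,
on one of which every nonnegative local form of order $n$ fails to decrease.

Section~2 introduces local storage functions and Section~3 relates them to
detectability. Sections~4 and~5 contain the lower and the upper bounds.
Section~6 revisits the example of \cite{GMS}, and Section~7 lists open questions.

\section{Problem setting}

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, and let
$X=L_2(\Omega;\mathbb C^q)$ with scalar product $\langle\cdot,\cdot\rangle$ and
norm $\|\cdot\|$. The norm of the Sobolev space $H^n$ is denoted by
$\|\cdot\|_n$, and $\Lambda\ge0$ is the operator $-\Delta$ with Neumann
conditions. Constants with subscript $d$ are positive and depend only on $d$.

\begin{assumption}\label{as}
We have $D(A)=D(\Lambda)$, and one of the following holds.
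\begin{itemize}
\item[(S)] $\partial\Omega$ is smooth and
$A=\Delta+\sum_{i=1}^d a_i\partial_i+a_0$ with
$a_0,\dots,a_d\in C^\infty(\overline\Omega;\mathbb C^{q\times q})$.
\item[(H)] $\partial\Omega$ is smooth or $\Omega=\prod_{i=1}^d(0,L_i)$ is a box,
$q=1$, and $A=\Delta+k$ with $k>0$.
\end{itemize}
\end{assumption}

Then $A$ has compact resolvent, generates an analytic semigroup and satisfies
\begin{equation}\label{eq:garding}
\Re\langle Ax,x\rangle\le-\tfrac12\|x\|_1^2+c_0\|x\|^2,\qquad x\in D(A),
\end{equation}
for some $c_0>0$. Set $X_0=X$, $X_1=H^1$ and
$X_{n+2}=\{x\in D(A)\mid Ax\in X_n\}$. By elliptic regularity, or by even
reflection on a box, $X_n$ is a closed subspace of $H^n$. It contains $H^n_0$,
and $A$ restricts to a generator on $X_n$ with domain $X_{n+2}$. In case (H) we
have $X_n=D(\Lambda^{n/2})$.

We consider the optimal control problem
\begin{equation}\label{OCP}
\min_u\int_0^T\ell(x(t),u(t))\,dt,\qquad \dot x=Ax+Bu,\quad x(0)=x_0,
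\end{equation}
with the stage cost
\[
\ell(x,u)=\|Cx\|_Y^2+\langle Ru,u\rangle_U+\Re\langle s,x\rangle
+\Re\langle v,u\rangle_U .
\]
Here $U$ and $Y$ are Hilbert spaces, $B\in L(U,X)$, $C\in L(X,Y)$, $s\in X$,
$v\in U$, and $R\in L(U,U)$ is self-adjoint and elliptic. The \emph{number of
sensors} is the rank of $C$. As in \cite{GMS}, the problem is \emph{strictly
pre-dissipative} at an equilibrium $(x_e,u_e)$ if a $C^1$ storage function
$\lambda$ on the state space satisfies
\[
D\lambda(x)(Ax+Bu)\le\ell(x,u)-\ell(x_e,u_e)-\alpha(\|x-x_e\|)
\]
for all $u$ and all $x$ in the domain of the generator. Here $\alpha$ is
continuous and strictly increasing with $\alpha(0)=0$, and the norm is that of
the state space. The problem is \emph{strictly dissipative} if $\lambda$ is also
bounded from below.

\begin{definition}[Local storage form]
A \emph{local form of order $n$} is a Hermitian form
\[
V(x,y)=\sum_{|\alpha|,|\beta|\le n}\int_\Omega
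\big\langle P_{\alpha\beta}(\xi)\,\partial^\alpha x(\xi),
\partial^\beta y(\xi)\big\rangle_{\mathbb C^q}\,d\xi,
\qquad P_{\alpha\beta}\in L_\infty(\Omega;\mathbb C^{q\times q}).
\]
We write $V(x)=V(x,x)$ and $\dot V(x)=2\Re V(Ax,x)$. We call $V$ a \emph{storage
form of order $n$} for $(A,C)$ if $V\ge0$ on $X_n$ and, for some $m>0$,
\begin{equation}\label{eq:ell}
\|Cx\|_Y^2-\dot V(x)\ge m\|x\|^2\qquad\forall x\in X_{n+2}.
\end{equation}
\end{definition}

Only the integral has to be nonnegative, not the density. A storage form of
order $n$ is also one of every higher order. The definition does not involve $B$,
and for smooth actuators it has the intended meaning.

\begin{proposition}\label{prop:ocp}
Let Assumption~\ref{as} hold and let $B\in L(U,X_n)$. Then $(A,C)$ has a storage
form of order $n$ if and only if \eqref{OCP}, posed on $X_n$, is strictly
dissipative at some equilibrium with a storage function that is the sum of a
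local form of order $n$ and a continuous real-linear functional.
\end{proposition}

\begin{proof}
A local form $V$ of order $n$ is represented by a bounded self-adjoint operator
on $X_n$. The range of $[A\ B]$ is closed because $A$ is Fredholm. In this
situation, \cite[Theorem~11]{GPS} states that a positive multiple of $V$ plus a
linear term certifies strict pre-dissipativity at some equilibrium if and only
if a positive multiple of $V$ satisfies \eqref{eq:ell} with $\|x\|_n$ in place
of $\|x\|$. Boundedness from below forces $V\ge0$, which proves the ``if'' part.

Conversely, let $V$ be a storage form and fix $\mu>c_0$. Put
$G(x)=\|(\mu-A)^jx\|^2$ if $n=2j$, and $G(x)=\|(\mu-A)^jx\|_1^2$ if $n=2j+1$.
This local form is coercive on $X_n$. We have
$\dot G(x)\le-c\|x\|_{n+1}^2+c'\|x\|^2$ with $c,c'>0$, by \eqref{eq:garding} or
by $\langle Ay,y\rangle_{H^1}=\langle Ay,(1+\Lambda)y\rangle$, and by Ehrling's
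inequality. For small $\varepsilon>0$, the form $V+\varepsilon G$ therefore
satisfies \eqref{eq:ell} in the norm of $X_n$. Being coercive, it remains
bounded from below when a linear term is added.
\end{proof}

We will repeatedly use the following version of Finsler's lemma, which goes back
to Hestenes \cite{Hes}.

\begin{lemma}\label{lem:finsler}
Let the Hilbert space $\mathcal H$ be compactly embedded in $X$, and let $D$ be a
bounded operator from $\mathcal H$ to a Hilbert space. Let $e$ be a bounded
Hermitian form on $\mathcal H$ with $e(x)\ge c\|x\|_{\mathcal H}^2-c'\|x\|^2$,
$c>0$. If $e>0$ on $\ker D\setminus\{0\}$, then $e+K\|D\cdot\|^2$ is coercive on
$\mathcal H$ for large $K$.
\end{lemma}

\begin{proof}
Otherwise there are unit vectors $x_i\in\mathcal H$ with
$e(x_i)+i\|Dx_i\|^2\le1/i$. A subsequence converges weakly in $\mathcal H$ and
strongly in $X$ to some $x\in\ker D$. The nonnegative form $e+c'\|\cdot\|^2$ is
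weakly lower semicontinuous, so $e(x)\le0$ and hence $x=0$. Then
$\liminf e(x_i)\ge c$ along the subsequence, a contradiction.
\end{proof}

\begin{remark}\label{rem:pre}
All obstructions below are caused by the requirement $V\ge0$. Indeed, in case (H)
the indefinite form $V(x)=\int_\Omega(|\nabla x|^2-k|x|^2)\,d\xi$ satisfies
$\dot V(x)=-2\|Ax\|^2$. By Lemma~\ref{lem:finsler}, a multiple of it satisfies
\eqref{eq:ell} whenever $\ker A\cap\ker C=\{0\}$, and this condition is necessary
for \eqref{eq:ell}. For strict pre-dissipativity, one derivative is therefore
always enough.
\end{remark}

\section{Local storage functions under detectability}

We say that $x$ \emph{vanishes to order $j$} at a point if all its derivatives of
order less than $j$ vanish there. On a finite-dimensional space whose elements
are determined by finitely many derivatives at one point, every quadratic form
has a local expression. The next lemma exploits this.

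\begin{lemma}\label{lem:glue}
Let Assumption~\ref{as} hold, let $n\ge1$, and let $E\subset D(A)$ be a
finite-dimensional $A$-invariant subspace. Assume that
\begin{itemize}
\item[(a)] the pair $(A|_E,C|_E)$ is detectable;
\item[(b)] there is $\xi_0\in\Omega$ at which no nonzero element of $E$ vanishes
to order $n$;
\item[(c)] some local form $V_0\ge0$ of order $n$ satisfies
$-\dot V_0(x)\ge c\min_{y\in E}\|x-y\|_{n+1}^2$ on $X_{n+2}$, where $c>0$.
\end{itemize}
Then $(A,C)$ has a storage form of order $n$.
\end{lemma}

\begin{proof}
By invariance, $E$ lies in every $X_j$. By (a), there is a Hermitian form
$W\ge0$ on $E$ with $\|Cx\|_Y^2-\dot W(x)>0$ for $0\ne x\in E$, see
\cite[Theorem~17]{GPS}. Let $Jx(\xi)$ be the vector of all derivatives of $x$ of
order less than $n$ at $\xi$. By (b), the map $x\mapsto Jx(\xi)$ on $E$ has a
left inverse $M(\xi)$ depending smoothly on $\xi$ near $\xi_0$. Choose a smooth
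$\psi\ge0$ with compact support in this neighborhood and $\int\psi=1$, and set
\[
V_1(x)=\int_\Omega\psi(\xi)\,W\big(M(\xi)Jx(\xi)\big)\,d\xi .
\]
This is a nonnegative local form of order $n-1$ that equals $W$ on $E$. Hence
$\|C\cdot\|_Y^2-\dot V_1$ is bounded on $X_{n+1}$ and positive definite on $E$.
Write $x=x'+x''$ with $x'\in E$ and $x''$ orthogonal to $E$ in $X_{n+1}$. By
Young's inequality,
\[
\|Cx\|_Y^2-\dot V_1(x)\ge c_1\|x'\|_{n+1}^2-c_2\|x''\|_{n+1}^2
\]
with $c_1>0$. By (c), $V_1+KV_0$ is a storage form for large $K$.
\end{proof}

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{as}, the following are equivalent.
\begin{itemize}
\item[(i)] $(A,C)$ is exponentially detectable.
\item[(ii)] $\ker C$ contains no eigenvector of $A$ whose eigenvalue has
nonnegative real part.
\item[(iii)] $(A,C)$ has a storage form of some finite order $n$.
\end{itemize}
In case \textup{(H)} on a box, one can take
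$n=1+\sum_{i=1}^d\lfloor L_i\sqrt k/\pi\rfloor$ in \textup{(iii)}.
\end{theorem}

\begin{proof}
The equivalence of (i) and (ii) is the Hautus test, which applies because the
semigroup is analytic and the resolvent is compact, cf.\ \cite[Section~5.2]{CZ}.
An eigenvector $x$ with eigenvalue $\zeta$ satisfies $\dot V(x)=2\Re\zeta\,V(x)$,
so (iii) implies (ii). Now assume (ii). Then (a) holds for every $E$ as in
Lemma~\ref{lem:glue}, and it remains to arrange (b) and (c).

\emph{Case (S).} We use the theorem of Keldysh \cite[Theorem~V.8.1]{GK}: if $G$
is self-adjoint and lies in a Schatten class, $S$ is compact and $G(I+S)$ is
injective, then the generalized eigenvectors of $G(I+S)$ span a dense subspace.
For large $\mu$ we have $(\mu-A)^{-1}=G(I+S)$ with $G=(\mu+\Lambda)^{-1}$, $S$
compact and $I+S$ invertible. The adjoint $(I+S^*)G$ is similar to $G(I+S^*)$.
Hence the generalized eigenvectors of $A^*$ span a dense subspace.

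Let $X=E_\sigma\oplus F_\sigma$ be the spectral decomposition in which $E_\sigma$
belongs to the finitely many eigenvalues with real part at least $-\sigma$. The
closed spaces $F_\sigma$ decrease with $\sigma$. Each is orthogonal to the
corresponding generalized eigenvectors of $A^*$, so
$\bigcap_\sigma F_\sigma=\{0\}$. It follows that, for large $\sigma$,
\begin{equation}\label{eq:high}
4c_0\|y\|^2\le\|y\|_1^2\qquad\forall y\in F_\sigma\cap X_1 .
\end{equation}
Otherwise, Rellich's theorem would produce a unit vector in
$\bigcap_\sigma F_\sigma$. Fix such a $\sigma$ with $E:=E_\sigma\ne\{0\}$.

Fix $\xi_0\in\Omega$. The elements of $E$ that vanish to infinite order at
$\xi_0$ form an $A$-invariant subspace. If it were nontrivial, it would contain
an eigenvector $x$, and $|\Delta x|\le c(|x|+|\nabla x|)$. By Aronszajn's theorem
\cite{Aro}, a solution of this inequality with a zero of infinite order is zero.
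So the subspace is trivial, and since $\dim E<\infty$, (b) holds for all large
$n$.

Let $g$ be a power of the characteristic polynomial of $A|_E$, so high that (b)
holds for $n=2\deg g$. Then $V_0(x)=\|g(A)x\|^2$ is local of order $n$. The
operator $g(A)$ annihilates $E$ and maps $F_\sigma\cap X_{n+1}$ isomorphically
onto $F_\sigma\cap X_1$. By \eqref{eq:garding} and \eqref{eq:high},
\[
-\dot V_0(x)\ge\tfrac12\|g(A)x\|_1^2\ge c\min_{y\in E}\|x-y\|_{n+1}^2 ,
\]
which is (c).

\emph{Case (H) on a box.} Put $N_i=1+\lfloor L_i\sqrt k/\pi\rfloor$ and
$n=1+\sum_i(N_i-1)$. Let $E$ be spanned by the eigenfunctions
$\phi_l=\prod_i\cos(\pi l_i\xi_i/L_i)$ with $0\le l_i<N_i$ for all $i$. Its
elements are polynomials of degree less than $n$ in the coordinates
$\cos(\pi\xi_i/L_i)$, which gives (b). Define
\[
f_i(t)=t^{\,n-N_i}\prod_{j=0}^{N_i-1}\Big(t-\frac{\pi^2j^2}{L_i^2}\Big)
=\sum_{j=0}^nf_{ij}t^j,\qquad
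V_0(x)=\sum_{i,j}f_{ij}\|\partial_i^jx\|^2 .
\]
The form $V_0$ is diagonal in the orthogonal basis $(\phi_l)$, with entries
$\sum_if_i(\pi^2l_i^2/L_i^2)$. These vanish if $\phi_l\in E$. Otherwise they are
positive and of size $|l|^{2n}$, and the eigenvalue of $-A$ is positive and of
size $|l|^2$. This proves (c).
\end{proof}

\section{A necessary condition on the number of sensors}

From now on we assume (H). We denote by $p_n(k)$ the least rank of an operator
$C\in L(X,Y)$, over all $Y$, for which $(A,C)$ has a storage form of order $n$.

For $n=0$ there is a familiar obstruction: if $x\ge0$ and $Ax\ge0$, then no
nonnegative weighted $L_2$-energy decreases at $x$. For higher orders, a family of
complex powers of one bump function takes the place of this positive subsolution.

\begin{lemma}\label{lem:test}
Let $\mathcal B\subset\Omega$ be an open ball whose radius $\rho$ satisfies
\[
\rho\sqrt k\ge41(n+2)+d .
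\]
Then there are nonzero $x_1,\dots,x_{n+2}\in H_0^{n+2}(\mathcal B)$ such that
$\max_j\dot V(x_j)\ge0$ for every local form $V$ of order $n$ that is nonnegative
on $H_0^n(\mathcal B)$.
\end{lemma}

\begin{proof}
Set $a=20(n+2)$ and $w(\tau)=e^{-\tau^2/a}$, and write $b=a+i\tau$. Let $\tau_j$
and $\mu_j>0$, $j=1,\dots,n+2$, be the nodes and weights of the Gauss quadrature
for $w$ on $\mathbb R$. It is exact up to degree $2n+3$. The numbers
$\tau_j/\sqrt a$ are the zeros of the Hermite polynomial of degree $n+2$, whose
squares are at most $2(n+2)$. Hence
\begin{equation}\label{eq:nodes}
\tau_j^2\le a^2/10 .
\end{equation}
Let $\xi_0$ be the center of $\mathcal B$ and
$\chi(\xi)=1-|\xi-\xi_0|^2/\rho^2$. Powers of $\chi$ are extended by zero outside
$\mathcal B$. They lie in $H_0^{n+2}(\mathcal B)$ when the exponent has real part
at least $a-2$. We take $x_j=\chi^{b_j}$ with $b_j=a+i\tau_j$. A direct
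computation gives
\begin{equation}\label{eq:Achi}
\rho^2A\chi^b=4b(b-1)\chi^{b-2}-b(4b-4+2d)\chi^{b-1}+\rho^2k\,\chi^b .
\end{equation}

\emph{Step 1: locality yields a polynomial.} On $\mathcal B$ we have
$\partial^\alpha\chi^z=\chi^z\pi_\alpha(\xi,z)$. Here $\pi_\alpha$ is a
polynomial in $z$ of degree at most $|\alpha|$, with real coefficients of size
$O(\chi^{-|\alpha|})$. Thus
\[
g(\tau)=\sum_{\alpha,\beta}\int_{\mathcal B}P_{\alpha\beta}\,\chi^{2a-2}\,
\pi_\alpha(\xi,a-1+i\tau)\,\pi_\beta(\xi,a-1-i\tau)\,d\xi
\]
is a polynomial of degree at most $2n$, and for real $\tau$
\begin{equation}\label{eq:shift}
g(\tau)=V(\chi^{b-1})\ge0,\qquad g(\tau+i)=V(\chi^{b-2},\chi^b).
\end{equation}

\emph{Step 2: the most singular term is nonnegative on average.} We use the
exactness of the quadrature and then shift the line of integration. Since
$w(\tau-i)=e^{1/a}e^{2i\tau/a}w(\tau)$, we obtain
\begin{align*}
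\sum_j\mu_jb_j(b_j-1)g(\tau_j+i)
&=\int_{\mathbb R}b(b-1)g(\tau+i)w(\tau)\,d\tau\\
&=e^{1/a}\int_{\mathbb R}b(b+1)e^{2i\tau/a}g(\tau)w(\tau)\,d\tau .
\end{align*}
For all real $\tau$, the bounds $1-\theta^2/2\le\cos\theta\le1$ and
$\theta\sin\theta\le\theta^2$ give
\begin{align*}
\Re\big(b(b+1)e^{2i\tau/a}\big)
&=(a^2+a-\tau^2)\cos\tfrac{2\tau}a-(2a+1)\tau\sin\tfrac{2\tau}a\\
&\ge a^2+a-\big(7+\tfrac4a\big)\tau^2=:h(\tau).
\end{align*}
By \eqref{eq:nodes}, $h(\tau_j)\ge0.3a^2$. As $g\ge0$ and the quadrature is exact
for $hg$, we conclude that
\begin{equation}\label{eq:positive}
\Re\sum_j\mu_jb_j(b_j-1)g(\tau_j+i)\ge0.3a^2\sum_j\mu_jg(\tau_j).
\end{equation}

\emph{Step 3: the middle term is absorbed.} Define $\sigma_0,\sigma_1\ge0$ by
$\sigma_0^2=\sum_j\mu_jV(\chi^{b_j})$ and
$\sigma_1^2=\sum_j\mu_jV(\chi^{b_j-1})$. By \eqref{eq:nodes},
\[
|b_j(4b_j-4+2d)|\le4|b_j|^2+2d|b_j|\le4.4a^2+2.1ad .
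\]
Combining \eqref{eq:Achi}--\eqref{eq:positive} with the Cauchy--Schwarz
inequality for $V$, we get
\[
\frac{\rho^2}2\sum_j\mu_j\dot V(x_j)\ge
1.2a^2\sigma_1^2-(4.4a^2+2.1ad)\sigma_0\sigma_1+\rho^2k\,\sigma_0^2 .
\]
The right-hand side is nonnegative, because
$2\sqrt{1.2}\,\rho\sqrt k\ge2.19(2.05a+d)\ge4.4a+2.1d$.
\end{proof}

The lemma shows that every ball with radius of order $n/\sqrt k$ costs one
sensor. In fact it costs a multiple of $n^{d-1}$ sensors. The reason is that the
test family has only about $n$ members, whereas about $n^d$ independent
differential operators of order $n$ commute with $\Delta+k$.

\begin{theorem}\label{thm:lower}
Assume \textup{(H)}. There are $c_d>0$ and $\varepsilon>0$, the latter depending
only on $\Omega$, such that
\[
p_n(k)\ge c_d\,\frac{|\Omega|\,k^{d/2}}{n+1}
\qquad\text{whenever }n+1\le\varepsilon\sqrt k .
\]
\end{theorem}

\begin{proof}
Let $V$ be a storage form of order $n$ for $(A,C)$, and let
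$\mathcal B\subset\Omega$ be a ball of radius $\rho=(82+d)(n+1)/\sqrt k$.
Lemma~\ref{lem:test}, applied with $2n$ in place of $n$, provides functions
$x_1,\dots,x_{2n+2}$. Let $\mathcal F$ be the space of differential operators of
order at most $n$ with constant coefficients, and let
\[
Z=\operatorname{span}\{Fx_j\mid F\in\mathcal F,\ 1\le j\le2n+2\}
\subset H_0^{n+2}(\mathcal B).
\]
Decompose $Z=Z_-\oplus Z_+$ so that $\dot V$ is negative definite on $Z_-$ and
nonnegative on $Z_+$. We claim that
\begin{equation}\label{eq:index}
(2n+2)\dim Z_+\ge\dim\mathcal F=\binom{n+d}d\ge\frac{(n+1)^d}{d!}.
\end{equation}

The conditions $Fx_j\in Z_-$ for all $j$ amount to $(2n+2)\dim Z_+$ linear
equations for $F$. If \eqref{eq:index} fails, they have a solution $F\ne0$. The
Fourier transform shows that $Fx_j\ne0$. The form $V_F(x)=V(Fx)$ is local of
order $2n$ and nonnegative on $H_0^{2n}(\mathcal B)$. Since $F$ commutes with
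$\Delta+k$, we have $\dot V_F(x_j)=\dot V(Fx_j)<0$ for all $j$. This contradicts
Lemma~\ref{lem:test} and proves \eqref{eq:index}.

If $\varepsilon$ is small, then so is $\rho$, and $\Omega$ contains at least
$\frac12|\Omega|(2\rho)^{-d}$ disjoint balls of radius $\rho$. By locality, the
spaces $Z_+$ of different balls are orthogonal with respect to $\dot V$. Hence
$\dot V\ge0$ on their direct sum, and \eqref{eq:ell} forces $C$ to be injective
there. Thus
\[
\operatorname{rank}C\ge\frac{|\Omega|}{2(2\rho)^d}\cdot\frac{(n+1)^{d-1}}{2\,d!}
=\frac{|\Omega|\,k^{d/2}}{4\,d!\,(164+2d)^d\,(n+1)} .\qedhere
\]
\end{proof}

\section{Sufficient conditions with few sensors}

Our storage forms are corrections of the Sobolev energy
$V_n(x)=\|\Lambda^{n/2}x\|^2$. It is local, with density $|\Delta^{n/2}x|^2$ for
even $n$ and $|\nabla\Delta^{(n-1)/2}x|^2$ for odd $n$. The form $-\dot V_n$
extends to
\[
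e_n(x)=2\|\Lambda^{(n+1)/2}x\|^2-2k\|\Lambda^{n/2}x\|^2,\qquad x\in X_{n+1},
\]
which satisfies the lower bound required in Lemma~\ref{lem:finsler} with
$\mathcal H=X_{n+1}$. The sequence $i\mapsto\|\Lambda^{i/2}x\|$ is
logarithmically convex, and therefore
\begin{equation}\label{eq:logconvex}
e_n(x)\le0\quad\Longrightarrow\quad
\|\Lambda^{i/2}x\|\le k^{i/2}\|x\|\quad\text{for }0\le i\le n+1 .
\end{equation}
The next lemma limits the zeros of such functions. We put
$r=\lfloor d/2\rfloor+1$ and write $\nabla^iy$ for the full tensor of derivatives
of order $i$.

\begin{lemma}\label{lem:taylor}
There is an integer $j_d$ with the following property. Let
$j\ge\max\{3\rho\sqrt k,j_d\}$, and let $y\in H^{j+r}(\mathbb R^d)$ vanish to
order $j$ on a set that has distance at most $\rho>0$ from every point. Then
\[
\|y\|\le\tfrac14\max_{i\in\{j,j+r\}}k^{-i/2}\|\nabla^iy\| .
\]
The same holds for periodic $y$, with norms taken over a period cell.
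\end{lemma}

\begin{proof}
Taylor's formula and the Sobolev inequality on the ball $\mathcal B(\xi,\rho)$
give
\[
|y(\xi)|^2\le\frac{\rho^{2j}}{(j!)^2}\sup_{\mathcal B(\xi,\rho)}|\nabla^jy|^2
\le\frac{c_d\,\rho^{2j}}{(j!)^2\,|\mathcal B(\xi,\rho)|}
\int_{\mathcal B(\xi,\rho)}
\big(|\nabla^jy|^2+\rho^{2r}|\nabla^{j+r}y|^2\big).
\]
We integrate over $\xi$ and use $j!\ge(j/e)^j$ and $\rho\sqrt k\le j/3$. This
yields the claim with the factor $(e/3)^j\big(c_d(1+j^{2r})\big)^{1/2}$, which is
at most $\frac14$ for large $j$.
\end{proof}

Measuring all derivatives of order less than $j$ at a point takes about $j^d$
sensors. However, the equation expresses all of them through time derivatives of
at most $2j^{d-1}$ signals. We recover these time derivatives by the idea behind
high-gain observers, cf.\ \cite{KP}, which only adds local terms to the storage.

\begin{lemma}\label{lem:observer}
Let $j\ge1$ and $n=j+r+1$, let $S\subset\Omega$ be finite, and let
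$C'\in L(X,\mathbb C^p)$. Assume that $e_n(x)>0$ for every nonzero
$x\in X_{n+1}\cap\ker C'$ that vanishes to order $j$ on $S$. Then there is a
storage form of order $n$ for an output operator consisting of $C'$ and at most
$2j^{d-1}|S|$ averages over small cubes.
\end{lemma}

\begin{proof}
Note that $X_n\subset C^{j+1}(\overline\Omega)$ and
$X_{n+1}\subset C^{j+2}(\overline\Omega)$. For
$0\le i\le I:=\lfloor(j-1)/2\rfloor$, let $D_ix$ be the vector of the values
\[
\partial^\alpha(\Delta+k)^ix(z),\qquad
z\in S,\quad\alpha_1\le1,\quad|\alpha|+2i<j,
\]
and let $\mathcal H_i=\{x\in X_{n+1}\mid C'x=0,\ D_0x=0,\dots,D_ix=0\}$.
Substituting $\partial_1^2=(\Delta+k)-k-\partial_2^2-\dots-\partial_d^2$, we see
that the elements of $\mathcal H_I$ vanish to order $j$ on $S$.

Call $W$ a \emph{point form} if it is a finite sum of terms $|Fx(z)|^2$, where
$z\in S$ and $F$ has constant coefficients and order less than $j$. Then $\dot W$
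is bounded on $X_n$. By Ehrling's inequality, Lemma~\ref{lem:finsler} therefore
applies to $e_n-\dot W$ on every closed subspace of $X_{n+1}$.

We show by descending induction that for each $i$ there is a point form $W_i$
with $e_n-\dot W_i>0$ on $\mathcal H_i\setminus\{0\}$. By assumption we can take
$W_I=0$. Given $W_i$ with $i\ge1$, choose $K>0$ such that
$e_n-\dot W_i+K|D_i\cdot|^2$ is coercive on $\mathcal H_{i-1}$. Let $D'$ consist
of those components of $D_{i-1}$ that have the same indices $(z,\alpha)$ as
$D_i$, so that $D'A=D_i$. For $\eta>0$ set
\[
W(x)=\Big|\eta D_ix-\frac K{2\eta}D'x\Big|^2 .
\]
On $\mathcal H_{i-1}$ we have $D'x=0$, and hence
\[
\dot W(x)=2\eta^2\Re\langle D_iAx,D_ix\rangle-K|D_ix|^2 .
\]
For small $\eta$, the form $W_{i-1}=W_i+W$ has the required property.

By Lemma~\ref{lem:finsler} once more,
$e_n-\dot W_0+K(|C'\cdot|^2+|D_0\cdot|^2)$ is coercive on $X_{n+1}$ for some $K$.
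Coercivity survives the following two changes, since each can be made arbitrarily
small in the norm of forms on $X_{n+1}$.

First, replace every term $|Fx(z)|^2$ of $W_0$ by the average of $|Fx|^2$ over a
small cube around $z$. This gives a nonnegative local form $\widetilde W$.
Second, replace every component $\partial^\alpha x(z)$ of $D_0$ by a forward
difference quotient with small step $h$, and then replace point values by averages
over sufficiently small cubes. Only the points $z+h\beta$ with $\beta_1\le1$ and
$|\beta|<j$ occur, and there are at most $2j^{d-1}|S|$ of them.

Let $C$ consist of $C'$ and these averages. Then
$e_n-\dot{\widetilde W}+K'|C\cdot|^2$ is coercive for some $K'>0$, and
$(V_n+\widetilde W)/K'$ is a storage form.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \textup{(H)}. There is $c_d'$ such that
\[
p_n(k)\le c_d'\,\frac{|\Omega|\,k^{d/2}}{n+1}
\]
in each of the following cases.
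\begin{itemize}
\item[(a)] $\Omega$ is a box and $n+1\le\sqrt k\,\min_iL_i$. Here all sensors can
be chosen as averages over boxes.
\item[(b)] $\Omega$ is smooth and $k$ is sufficiently large, depending on $n$ and
$\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
For $n<n_d:=j_d+2r+3$ it suffices to treat $n=0$. In case (a), divide $\Omega$
into at most $2^d|\Omega|k^{d/2}$ cells with sides at most $1/\sqrt k$, and let
$C$ consist of the cell averages, as in \cite{AT}. By Poincar\'e's inequality,
$e_0>0$ on the nonzero elements of $X_1\cap\ker C$. In case (b), the same holds
if $C$ is the spectral projection of $\Lambda$ for $[0,k]$, whose rank is
controlled by Weyl's law. In both cases Lemma~\ref{lem:finsler} shows that a
multiple of $V_0$ is a storage form.

Now let $n\ge n_d$. Put $j=n-r-1$ and $\rho=j/(3\sqrt k)$, so that $j\ge j_d$ and
$j\ge(n+1)/2$. We verify the hypothesis of Lemma~\ref{lem:observer} for a set $S$
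with $|S|\le|\Omega|(\sqrt d/\rho)^d$. The number of averages is then at most
\[
2j^{d-1}|S|\le4(3\sqrt d)^d\,\frac{|\Omega|\,k^{d/2}}{n+1}.
\]

(a) Divide the $i$th side into $\lceil L_i\sqrt d/(2\rho)\rceil$ equal parts. Let
$S$ be the set of cell centers and let $C'=0$. Suppose that $x\in X_{n+1}$
vanishes to order $j$ on $S$ and that $e_n(x)\le0$. By even reflections, $x$
extends to a periodic $H^{n+1}$-function, and Parseval's identity gives
$\|\nabla^ix\|=\|\Lambda^{i/2}x\|$. Lemma~\ref{lem:taylor} and
\eqref{eq:logconvex} yield $\|x\|\le\frac14\|x\|$, so $x=0$.

(b) Choose a smooth boundary layer
$\Omega'=\{\xi\in\Omega\mid\dist(\xi,\partial\Omega)<\delta\}$ with
$|\Omega'|\le|\Omega|/(n+1)$. Choose $\psi\in C_c^\infty(\Omega)$ with
$0\le\psi\le1$ and $\psi=1$ on $\Omega\setminus\Omega'$. Both are independent of
$k$. Let $C'$ consist of the scalar products with the Neumann eigenfunctions of
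$\Omega'$ whose eigenvalues are at most $4k$. By Weyl's law there are at most
$c_d|\Omega|k^{d/2}/(n+1)$ of them for large $k$. Let
$S=\frac{2\rho}{\sqrt d}\mathbb Z^d\cap\operatorname{supp}\psi$, which obeys the
stated bound for large $k$.

Suppose that $x\in X_{n+1}\cap\ker C'$ vanishes to order $j$ on $S$ and that
$e_n(x)\le0$. By the choice of $C'$ and \eqref{eq:logconvex},
\[
\|x\|_{L_2(\Omega')}^2\le\frac1{4k}\|\nabla x\|^2\le\frac14\|x\|^2 .
\]
For $1\le i\le n+1$ and large $k$, Plancherel's theorem, the product rule,
elliptic regularity and \eqref{eq:logconvex} give
\[
\|\nabla^i(\psi x)\|=V_i(\psi x)^{1/2}
\le\|\Lambda^{i/2}x\|+c\|x\|_{i-1}\le2k^{i/2}\|x\|,
\]
where $c$ does not depend on $k$. The function $\psi x$ vanishes to order $j$ on
the whole lattice, so $\|\psi x\|\le\frac12\|x\|$ by Lemma~\ref{lem:taylor}.
Hence $\|x\|^2\le\|\psi x\|^2+\|x\|_{L_2(\Omega')}^2\le\frac12\|x\|^2$, and
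$x=0$.
\end{proof}

We can now state the main result. Recall that $N(k)$ counts the nonnegative
eigenvalues of $A$ with multiplicity.

\begin{corollary}\label{cor:law}
Assume \textup{(H)}. There are $c_d,c_d'>0$ such that, for every $n\ge0$ and all
sufficiently large $k$,
\[
c_d\,N(k)\le(n+1)\,p_n(k)\le c_d'\,N(k).
\]
On a box this holds whenever $n+1\le\varepsilon\sqrt k$, where $\varepsilon>0$
depends only on the box. On the other hand, on a box and for
$n\ge1+\frac{\sqrt k}\pi\sum_iL_i$, the number $p_n(k)$ equals the largest
multiplicity of a nonnegative eigenvalue of $A$. This multiplicity is $1$ if
$L_1^{-2},\dots,L_d^{-2}$ are rationally independent.
\end{corollary}

\begin{proof}
By Weyl's law, $N(k)/(|\Omega|k^{d/2})$ tends to a positive constant that depends
only on $d$. The first two claims thus follow from Theorems~\ref{thm:lower}
and~\ref{thm:upper}. The least rank for which condition (ii) of
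Theorem~\ref{thm:exist} can hold is the largest multiplicity, which gives the
third claim. The last one holds because the eigenvalues of $\Lambda$ are
$\pi^2\sum_il_i^2/L_i^2$ with $l\in\mathbb N_0^d$.
\end{proof}

Even infinitely many sensors do not keep the order bounded as $k$ grows, if they
leave a part of the domain unobserved.

\begin{corollary}\label{cor:dist}
Assume \textup{(H)}, and let $Cx=x|_\omega$ for a nonempty open set
$\omega\subset\Omega$ that is not dense. Let $\rho_-$ be the largest radius of an
open ball in $\Omega\setminus\omega$, and let
$\rho_+=\sup_{\xi\in\Omega}\dist(\xi,\omega)$. Then the order $n$ of every
storage form satisfies
\[
n>\frac{\rho_-\sqrt k-d}{41}-2 .
\]
If $\Omega$ is a box and $n\ge3\rho_+\sqrt k+j_d+r$, then a multiple of
$\int_\Omega|\nabla^nx|^2\,d\xi$ is a storage form.
\end{corollary}

\begin{proof}
If the first inequality fails, Lemma~\ref{lem:test} gives a nonzero $x\in\ker C$
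with $\dot V(x)\ge0$, contradicting \eqref{eq:ell}. For the second claim, argue as
in part (a) of the proof of Theorem~\ref{thm:upper} with $S=\omega$,
$\rho=\rho_+$ and $j=n+1-r$. This shows that $e_n>0$ on the nonzero elements of
$X_{n+1}\cap\ker C$, and Lemma~\ref{lem:finsler} applies.
\end{proof}

\section{Example}

We return to the pair $(A,C)$ of \cite[Section~5]{GMS}. Here $\Omega=(0,1)$,
$A=\frac{d^2}{d\xi^2}+k$ with Neumann conditions, and
\[
Cx=\frac1{2\nu}\int_{\xi_o-\nu}^{\xi_o+\nu}x(\xi)\,d\xi,\qquad
[\xi_o-\nu,\xi_o+\nu]\subset[0,1].
\]
To apply Proposition~\ref{prop:ocp}, the indicator function used there as
actuator has to be replaced by a profile in $X_n$.

First let $k\in(0,\pi^2)$. The form $e_1$ is nonnegative and vanishes only on the
constants, on which $C$ is injective. By Lemma~\ref{lem:finsler}, a multiple of
$\int_0^1|x'|^2\,d\xi$ is a storage form. Already in this range the derivative
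can be indispensable. Suppose that the sensor lies in $[0.9,1]$ and that
$k\ge(8\pi/9)^2$. Let $x(\xi)=\cos^{8/5}(5\pi\xi/9)$ on $[0,0.9]$ and $x=0$
elsewhere. Then $x\in D(A)\cap\ker C$, $x\ge0$ and $Ax\ge0$. Hence
$\dot V(x)\ge0$ for every nonnegative local form of order zero.

Now let $k>0$ be arbitrary. For $l\ge1$ we have
\[
C\cos(l\pi\,\cdot)=\cos(l\pi\xi_o)\,\frac{\sin(l\pi\nu)}{l\pi\nu},
\]
so the pair is detectable for all $k$ if $\xi_o$ and $\nu$ are irrational.
Whenever it is detectable, the least order $n_*$ of a storage form satisfies
\[
\frac{\sqrt k}{164}-3<n_*\le1+\frac{\sqrt k}\pi .
\]
The upper bound is Theorem~\ref{thm:exist}. If the lower bound failed,
Lemma~\ref{lem:test} would apply to both halves of $(0,1)$. It would give a
two-dimensional space on which $\dot V\ge0$, and one sensor cannot be injective
on it. Thus $n_*$ grows in proportion to the number of unstable modes, uniformly
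over all detectable positions and widths of the sensor.

\section{Conclusion}

For the parabolic systems considered here, detectability can always be certified
by a quadratic energy density of finite order. For the heat equation we
determined, up to constants, how this order trades against the number of sensors.
The trade-off is specific to strict dissipativity, since pre-dissipativity never
needs more than one derivative.

Our constants are not sharp, and we do not know whether $p_n(k)/N(k)$ converges
as $k\to\infty$. On domains other than boxes, it remains open how fast $n$ must
grow with $k$ before detectability alone suffices. Finally, our lower bounds
concern quadratic densities. It would be interesting to know whether nonconvex
densities can do with fewer derivatives.

\end{document}
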